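# Adaptive Distance Estimation from the Raw Data and a Small Index

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distance estimation problem we store $s$ points of $\mathbb{R}^n$ and, given a query point, report its distance to each of them within a factor $1\pm\varepsilon$. To withstand an unlimited number of adaptive queries, the known fast solutions store the image of every point under a random map that is accurate on all of $\mathbb{R}^n$. The most compact one, due to Feng and Indyk, uses $O(sn/\varepsilon^2)$ words for the Euclidean norm.

We show that no such map is needed. For every fixed $1\le p<\infty$ we give a real-RAM data structure for $\ell_p$ that keeps the points unchanged and adds $O(\log^2 s)$ words per point, for all $\varepsilon$ at once. Up to factors polylogarithmic in $s$, insertions take $O(n)$ amortized time and queries take $O(n+s/\varepsilon^{\max(2,p)})$ expected time, even if the adversary sees the entire memory. When $n\ge\varepsilon^{-\max(2,p)}$, this query time is optimal up to polylogarithmic factors among structures that keep the raw data and polylogarithmically many extra bits per point. For $p>2$, we show that any structure that encodes each point separately, in polynomially many cells of polylogarithmic size, needs $sn^{1-2/p}$ probes up to polylogarithmic factors.

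## 1 Introduction

Estimating the distances from a query $q\in\mathbb{R}^n$ to stored points $x_1,\dots,x_s$ is a basic step in similarity search and kernel methods. A linear scan takes $\Theta(sn)$ time. Random projections [JL84] reduce the Euclidean cost to $O(\log s/\varepsilon^2)$ per point, provided that the query is independent of the projection. Queries that depend on earlier answers can defeat a linear sketch [HW13, CS26].

Cherapanamjeri and Nelson [CN20, CN22] overcame this with *uniform* guarantees. They store $\mathcal{F}x_i$ for a random map $\mathcal{F}$ such that, for every vector $z$, a few random coordinates of $\mathcal{F}z$ reveal $\|z\|$. Each query reads fresh coordinates, so adaptivity does no harm. (For a bounded number of queries, see [CSW+23].) Feng and Indyk constructed a fast map of this kind with $O(n/\varepsilon^2)$ coordinates and deduced the following.

**Theorem 1.1** ([FI, Corollary 5.10]). *Adaptive Euclidean distance estimation can be solved with constant success probability using $O(n/\varepsilon^2)$ words per point. An insertion takes time $T=O(\frac n\varepsilon\log\frac n\varepsilon+n\,\mathrm{poly}(\frac{\log\log n}{\varepsilon}))$, and a query takes time $O(T+s\log s\log(1/\varepsilon)/\varepsilon^2)$.*

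This structure is still larger than the data by a factor $1/\varepsilon^2$. For $\ell_p$ with $p>2$, the sketch-based oracles spend about $n^{1-2/p}$ time per point even on non-adaptive queries [DSWZ22]. We ask how far Theorem 1.1 can be improved, and which of these costs come from using a map at all.

**Our results.** The space can be reduced to the data itself plus $O(\log^2 s)$ words per point, and the same construction works for every fixed $1\le p<\infty$. Write $p^*=\max(2,p)$. The main statement is Theorem 4.1.

| Norm | Space (words) | Query time | References |
|---|---|---|---|
| $p\le2$ | $\tilde O((s+n)n/\varepsilon^2)$ | $\tilde O((n+s)/\varepsilon^2)$ | [CN20] |
| $p=2$ | $\tilde O(sn/\varepsilon^2)$ | $\tilde O((n+s)/\varepsilon^2)$ | [CN22] |
| $p=2$ | $O(sn/\varepsilon^2)$ | $O(T+s\log s\log(1/\varepsilon)/\varepsilon^2)$ | [FI] |
| $p>2$, non-adaptive, constant $\varepsilon$ | $\tilde O(sn)$ | $\tilde O(n+sn^{1-2/p})$ | [DSWZ22] |
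| $1\le p<\infty$ | $sn+O(s\log^2s)$ | $\tilde O(n+s/\varepsilon^{p^*})$ | Theorem 4.1 |
| $p=2$ | $O(sn)$ | $O(n\log^2s+s\log s/\varepsilon^2)$ | Corollary 6.1 |
| $1\le p<\infty$ | $\tilde O(sn)$ | $\tilde O(n+s/\varepsilon^2)$ | Corollary 6.2 |

*Table 1: Bounds for constant failure probability. The notation $\tilde O$ hides polylogarithmic factors, whose exponents in our rows depend on $p$. Our query times are expected times on a real RAM.*

Section 5 gives three lower bounds.

- The memory must determine the data exactly, so the leading term of our space bound is necessary.
- Suppose each point is encoded separately, as in [CN20, CN22, FI], in $M$ cells of $w$ bits. Up to a factor $O(w+\log M)$, a query then needs $s\min(n,\varepsilon^{-2})$ probes, and $sn^{1-2/p}$ probes if $p>2$. So at polynomial dimension and polylogarithmic precision, no other choice of $\mathcal{F}$, linear or not, substantially improves the $s/\varepsilon^2$ term of Theorem 1.1 when $n\ge\varepsilon^{-2}$. Nor can any such choice match our bound for $p>2$.
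- Suppose the data are stored unchanged, with polylogarithmically many extra bits per point. A query then needs time $n+s\min(n,\varepsilon^{-p^*})$, up to polylogarithmic factors. In particular, the exponent $p^*$ is sharp in this model.

**Applications.** For fixed $p$, all pairwise $\ell_p$ distances among $s$ points can be approximated in $\tilde O(sn+s^2/\varepsilon^2)$ time (Corollary 6.3). For constant $\varepsilon$, this is nearly the size of the input plus the output. For $p\le 2$ this follows from sketching. For $p>2$, sketching gives only about $s^2n^{1-2/p}$, and to our knowledge the bound is new.

### 1.1 Our techniques

Suppose we know $\|x-c\|$ for some center $c$. Sampling coordinate $j$ with probability proportional to $|q_j-c_j|^p$ estimates $\|q-x\|^p$, with an error small compared to $(\|q-c\|+\|x-c\|)^p$. For $p=2$ this is the familiar sampling estimator for inner products [CHW12]. It uses only fresh randomness, but its error is additive. For relative error we need a center not much farther from $q$ and $x$ than they are from each other. Preparing a center costs $\Theta(n)$ time, so a query can afford very few.

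For pairs of *data* points, suitable centers come from approximate hub labels [CHKZ03, TZ05]. We build them in near-linear time by combining splits at median balls (as in [HIM12]), projection hashing [DIIM04] and the Mazur map. Using the Mazur map on bounded clusters of $\ell_p$ is an idea from nearest neighbor search [BG19]. Data dependence was also used to evade the $\ell_p$ sketching bound, at larger approximation factors, in [BBM+25].

An adversary who knows the splits can misroute a query, so we never route it. We pick a random data point $y$, the *anchor*, and borrow its hubs. These serve every point that is not much closer to $q$ than $y$ is, and we can recognize those points. As in quickselect [Hoa61], at most half of the points remain in expectation, so a logarithmic number of anchors suffices. Thus a guarantee on finitely many pairs replaces the uniform guarantee on $\mathbb{R}^n$.

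**Future directions.** Our lower bounds on query time concern the two storage models above, and we prove none for arbitrary encodings of the whole data set. It would also be interesting to reduce the polylogarithmic factors in Theorem 4.1, and to determine which norms admit a dimension-free cost per point.

## 2 Preliminaries

**Notations.** We fix $1\le p<\infty$, and write $\|\cdot\|$ for the $\ell_p$ norm and $d(x,y)=\|x-y\|$. All constants may depend on $p$. We are given an upper bound $s\ge2$ on the number of points and a failure probability $\delta\in(0,1/2)$. We put $\Lambda=\log_2(s/\delta)$, and from now on $\tilde O$ hides only powers of $\Lambda$. Our algorithms run on a real RAM with unit-cost arithmetic, floors, powers, and uniform and Gaussian samples.

**Definition 2.1.** *A distance estimation structure supports inserting a point. It also supports a query $(q,I,\varepsilon)$, where $q\in\mathbb{R}^n$, $I$ is a set of indices of stored points and $\varepsilon\in(0,1/2]$. An answer $(d_i)_{i\in I}$ is correct if*
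$$(1-\varepsilon)d(q,x_i)\le d_i\le(1+\varepsilon)d(q,x_i)\quad\text{for all }i\in I.$$
*Queries do not change the memory. A memory state is* valid *if every query is answered correctly with probability at least $1-\delta$ over its own fresh random bits.*

Validity quantifies over all queries, so it covers adaptive ones. We use the following known results.

**Fact 2.2** ([Vos91]). *From $n$ nonnegative weights, not all zero, one can build in $O(n)$ time an* alias table *that samples an index proportionally to its weight in $O(1)$ time.*

**Fact 2.3** (Mazur map; see [BL00, Section 9.1]). *Let $\mathcal{M}(z)_j=\mathrm{sgn}(z_j)|z_j|^{p/2}$. There are $c_0,C_0>0$ such that, whenever $\|z\|,\|z'\|\le1$,*
$$c_0\|z-z'\|^{\max(1,p/2)}\le\|\mathcal{M}z-\mathcal{M}z'\|_2\le C_0\|z-z'\|^{\min(1,p/2)}.$$

**Lemma 2.4** ([vBE65]). *For independent mean-zero random variables $Z_i$ and $1\le\gamma\le2$, we have $\mathbb{E}|\sum_iZ_i|^\gamma\le2\sum_i\mathbb{E}|Z_i|^\gamma$.*

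**Lemma 2.5** ([KN14]). *For $\eta,\delta'\in(0,1/2)$ there is a random matrix $\Pi$ with $O(\eta^{-2}\log\frac1{\delta'})$ rows and $O(\eta^{-1}\log\frac1{\delta'})$ nonzero entries per column, such that each fixed $z$ satisfies $\|\Pi z\|_2^2=(1\pm\eta)\|z\|_2^2$ with probability at least $1-\delta'$. It can be sampled in time linear in its number of nonzero entries.*

**Lemma 2.6.** *The following lower bounds hold for public-coin two-party protocols with error $1/3$.*

1. ([CR12]) *Deciding whether $x,y\in\{0,1\}^b$ have Hamming distance at most $b/2-\sqrt b$ or at least $b/2+\sqrt b$ takes $\Omega(b)$ bits.*
2. ([BJKS04]) *Deciding whether $x,y\in\{0,\dots,m\}^n$ satisfy $\|x-y\|_\infty\le1$ or $\|x-y\|_\infty\ge m$ takes $\Omega(n/m^2)$ bits.*

## 3 Hub Labels

In this section we find a few centers per point that together serve all pairs of data points.

**Definition 3.1.** *A hub labeling of a finite set $X$ with stretch $\sigma$ assigns to each $x\in X$ a list $H(x)\subseteq X$ with the following property. For all $x,y\in X$, some $c\in H(x)\cap H(y)$ satisfies*
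$$d(x,c)+d(y,c)\le\sigma\,d(x,y).$$
*Each $c\in H(x)$ is stored as an index, together with $d(x,c)^p$.*

**Lemma 3.2.** *Given a set $X$ of at most $s$ points, we can compute lists of length $O(\Lambda^2)$ in $\tilde O(|X|n)$ time. With probability at least $1-\delta/s$, they form a hub labeling with stretch $\sigma=O(\log^4s)$.*

*Proof.* Repeated points can be found by sorting and can share a list, so assume the points are distinct. We put $x$ in $H(x)$, which handles the case $x=y$.

Let $L=\lceil\log_2s\rceil$ and $k=C_1L$, for a large integer constant $C_1$. For a set $S$ of at least two points and $c\in S$, let $R(c)>0$ be the smallest radius of a closed ball around $c$ that contains more than half of $S$. We *split* $S$ as follows.

1. Draw $k$ uniform points of $S$. Let $c$ be the one with the smallest $R(c)$, and put $R=R(c)$. Add $c$ to $H(x)$ for every $x\in S$.
2. Draw $R'$ uniformly from $[R,2R]$. The points with $d(x,c)>R'$ form one part.
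3. For each remaining point let $z_x=(x-c)/(2R)$, so that $\|z_x\|\le1$. Draw independent $g_a\sim\mathcal{N}(0,I_n)$ and $\theta_a\sim\mathrm{Unif}[0,1]$ for $a\le k$. Partition these points by the tuple of values
$$h_a(x)=\lfloor\langle g_a,\mathcal{M}z_x\rangle+\theta_a\rfloor.$$

A *tree* is obtained by splitting $X$, and then all parts of size at least two, for $L$ levels. It takes $\tilde O(|X|n)$ time and adds at most $L$ hubs to each list. For two points in step 3,
$$\mathbb{P}[h_a(x)\ne h_a(y)]=\mathbb{E}\min\{1,|\langle g_a,\mathcal{M}z_x-\mathcal{M}z_y\rangle|\}.\tag{1}$$

**Claim 3.3.** *With probability at least $3/4$, a tree separates all points.*

*Proof.* Consider a split of $S$, and let $R^*=\min_{c\in S}R(c)$. A ball attaining this minimum contains more than half of $S$, and each point $c$ of $S$ in it has $R(c)\le2R^*$. So $R\le2R^*$, except with probability $2^{-k}$.

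If $d(x,y)\ge R/2$ for two points in step 3, then $\|z_x-z_y\|\ge1/4$. By Fact 2.3 and (1), each $h_a$ separates them with probability at least a positive constant. Hence for large $C_1$, except with probability $1/(4s^2)$, we have $R\le 2R^*$ and every part from step 3 has diameter less than $R/2\le R^*$.

By the definition of $R^*$, such a part has at most $|S|/2$ points. So does the part from step 2. A tree has at most $s^2$ splits, so with probability at least $3/4$ every split halves the size. Then only singletons remain after $L$ levels. $\square$

Now fix $x\ne y$, and let $\tau=C_2L^4$ for a large constant $C_2$. Call a split *premature* if it separates $x$ from $y$ although $d(x,y)<R/\tau$.

Consider a split of a set containing both points. Condition on the past and on step 1, and suppose that $d(x,y)<R/\tau$. Step 2 separates the pair with probability at most $1/\tau$. By Fact 2.3 and (1), step 3 does so with probability at most $kC_0\tau^{-1/2}$. The sum is at most $1/(4L)$ for large $C_2$. The pair takes part in at most $L$ splits, so a premature split occurs with probability at most $1/4$.

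With probability at least $1/2$, therefore, the pair is separated by a split with $R\le\tau d(x,y)$. At least one of the two points is then within distance $2R$ of $c$. Thus
$$d(x,c)+d(y,c)\le4R+d(x,y)\le(4\tau+1)\,d(x,y).$$
We take $\sigma=4\tau+1$ and build $\lceil3\Lambda\rceil$ independent trees. The probability that some pair is served by no tree is at most $s^2(\delta/s)^3\le\delta/s$. $\square$

## 4 Estimation of Distances

**Theorem 4.1.** *Fix $1\le p<\infty$. There is a distance estimation structure for up to $s$ points of $\ell_p^n$ that stores the points unchanged, plus $O(\Lambda^2)$ words per point. An insertion takes $\tilde O(n)$ amortized time.*

*With probability at least $1-\delta$, all its states are valid and every query $(q,I,\varepsilon)$ takes expected time*
$$\tilde O\big(n+|I|/\varepsilon^{p^*}\big).$$
*This holds even if the operations are chosen with full knowledge of the memory and of all past random bits. An operation uses $\tilde O(n+s)$ temporary words.*

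### 4.1 Construction

**Memory.** We use the logarithmic method [BS80]. After $j$ insertions the points form consecutive *groups*, whose sizes are the powers of two in the binary expansion of $j$. Each group carries the lists of Lemma 3.2. An insertion creates one new group, made of the new point and the groups that merge with it. Its lists are computed with fresh randomness.

**Estimate from a center.** Given $q$, a center $c$, a point $x$ and $\eta\in(0,1)$, put $u=q-c$ and $v=x-c$. We assume that $\|u\|^p$, $\|v\|^p$ and an alias table for the weights $|u_j|^p$ are available.

If $u=0$, return $\|v\|^p$. Otherwise let $J$ have the law $\mathbb{P}[J=j]=|u_j|^p/\|u\|^p$, and define
$$Y=\|u\|^p\,\frac{|u_J-v_J|^p-|v_J|^p}{|u_J|^p}.$$
For a large constant $C$, form $\lceil C\Lambda\rceil$ independent averages, each of $\lceil C\eta^{-p^*}\rceil$ copies of $Y$. Return $\|v\|^p$ plus their median. We denote the result by $E(c,x,\eta)$.

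**Estimate from an anchor.** To prepare an anchor $y$, compute $d(q,c)$ and the alias table of $q-c$ for every $c\in H(y)$. For a point $x$ in the same group, choose $c\in H(x)\cap H(y)$ that minimizes $d(q,c)+d(x,c)$, and set
$$D_x=E\big(c,\,x,\,\varepsilon/(5\sigma+5)^p\big).$$

**Query.** We treat each group separately. Let $A$ be the set of its points with indices in $I$. While $A$ is nonempty, perform the following *round*.

1. Choose $y\in A$ uniformly. Compute $\rho=d(q,y)$ exactly, report it for $y$, and remove $y$ from $A$.
2. Prepare $y$ as an anchor, and compute $D_x$ for every $x\in A$.
3. For every $x\in A$ with $D_x\ge(\rho/2)^p$, report $D_x^{1/p}$ and remove $x$ from $A$.

### 4.2 Analysis

*Proof (of Theorem 4.1).* We first bound the error of one estimate, and then analyze the rounds.

**Claim 4.2.** *The estimate $E(c,x,\eta)$ takes $O(\Lambda\eta^{-p^*})$ time. Except with probability $\delta/s^3$,*
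$$|E(c,x,\eta)-d(q,x)^p|\le\eta\,(d(q,c)+d(x,c))^p.$$

*Proof.* Assume $u\neq0$. Each copy of $Y$ takes constant time. Coordinates with $u_j=0$ contribute equally to $\|u-v\|^p$ and to $\|v\|^p$, so
$$\mathbb{E}Y=\|u-v\|^p-\|v\|^p.$$
Put $B=\|u\|+\|v\|$ and $W=(|u_J|+|v_J|)/|u_J|$. The mean value theorem gives $|Y|\le p\|u\|^pW^{p-1}$, and Minkowski's inequality gives $\mathbb{E}W^p\le B^p/\|u\|^p$.

Let $\gamma=p^*/(p^*-1)\in(1,2]$. Since $\gamma(p-1)\le p$,
$$(\mathbb{E}|Y|^\gamma)^{1/\gamma}\le p\|u\|^p(B/\|u\|)^{p-1}\le pB^p.$$
By Lemma 2.4, the average $\bar Y$ of $N$ copies satisfies
$$(\mathbb{E}|\bar Y-\mathbb{E}Y|^\gamma)^{1/\gamma}\le4pB^pN^{-1/p^*}.$$
For $N\ge(16p/\eta)^{p^*}$, Markov's inequality shows that its error exceeds $\eta B^p$ with probability at most $1/4$. A Chernoff bound for the median finishes the proof. $\square$

**Claim 4.3.** *If the lists of a group form a hub labeling with stretch $\sigma$, then each $D_x$ satisfies, except with probability $\delta/s^3$,*
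$$|D_x-d(q,x)^p|\le\varepsilon\left(\frac{d(q,x)+d(q,y)}5\right)^p.\tag{2}$$

*Proof.* The common hub $c$ promised by Definition 3.1 has
$$d(q,c)+d(x,c)\le d(q,y)+\sigma d(x,y)\le(\sigma+1)(d(q,x)+d(q,y)).$$
The hub that we choose is at least as good. Now apply Claim 4.2. $\square$

The next claim uses nothing about the estimates except (2).

**Claim 4.4.** *Suppose that each estimate, conditionally on the past, violates (2) with probability at most $\delta/s^3$. Let $m$ be the initial size of $A$. Then all reported values are correct, except with probability $\delta m/s^2$. In expectation there are $O(\log s)$ rounds and $O(m)$ estimates.*

*Proof.* There are always at most $m$ rounds and $m^2$ estimates. So a violation occurs with probability at most $\delta m^2/s^3\le\delta m/s^2$. Consider a round without a violation, and write $d=d(q,x)$.

- If $d\ge\rho/4$, then (2) gives $|D_x-d^p|\le\varepsilon d^p$. So $D_x^{1/p}$ is a correct answer.
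- If $d<\rho/4$, then $D_x<(1+\varepsilon)(\rho/4)^p\le(\rho/2)^p$. So nothing is reported for $x$.
- If $d\ge\rho$, then $D_x\ge(1-\varepsilon)\rho^p\ge(\rho/2)^p$. So $x$ is removed.

The first two cases prove correctness. By the third, only points strictly closer to $q$ than $y$ survive. Since $y$ is uniform, their expected number is at most $|A|/2$.

Let $Z_t$ be the size of $A$ at the start of round $t$ if no violation has occurred yet, and $0$ otherwise. Then $\mathbb{E}Z_t\le m2^{1-t}$. Runs without a violation therefore contribute at most $2m$ estimates and $\sum_t\min(1,m2^{1-t})=O(\log s)$ rounds to the expectations. The other runs have probability at most $1/s$, and contribute at most $m$ estimates and one round. $\square$

At most $s$ groups are ever created. The points of a group are fixed before its random bits are drawn, and they never change. By Lemma 3.2, with probability at least $1-\delta$ every group receives a hub labeling, whatever the adversary does.

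In that case Claims 4.3 and 4.4 apply to every query. Summed over the groups, its failure probability is at most $\delta$. In expectation it prepares $O(\log^2s)$ anchors, each in $O(\Lambda^2n)$ time. It also computes $O(|I|)$ estimates in expectation, each in $O(\Lambda^2+\Lambda(\sigma^p/\varepsilon)^{p^*})$ time if the lists are kept sorted.

Finally, each point belongs to $O(\log s)$ groups over time, which gives the insertion bound. The temporary storage consists of $\tilde O(1)$ vectors of length $n$ and $\tilde O(1)$ words per point. $\square$

## 5 Lower Bounds

We begin with a simple observation about space.

**Fact 5.1.** *A valid state determines the stored points. In particular, $s$ points with $w$-bit coordinates require a memory of $snw$ bits.*

Indeed, $x_i$ is the only query point for which the $i$-th answer is $0$ with probability greater than $1/2$.

The bounds on query time hold even for static data and non-adaptive queries with $I=\{1,\dots,s\}$. We assume only that, for each data set and each query, the answer is correct with probability at least $0.99$ over all the randomness. We write $t$ for the worst-case number of probes. The structure of Theorem 4.1 meets this requirement if $\delta=10^{-3}$ and a query is stopped after $200$ times its expected time bound.

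### 5.1 Separately Encoded Points

Call a structure *pointwise* if it stores point $i$ in $M$ cells of $w$ bits, whose contents depend only on $i$, $x_i$ and a random string known to the query algorithm. Storing $\mathcal{F}x_i$ at finite precision, for a data-independent random map $\mathcal{F}$, is a special case.

**Theorem 5.2.** *Let $K=\min(n,\varepsilon^{-2})$. If $p>2$, we may instead take $K=n^{1-2/p}$. When $K$ exceeds a suitable constant, every pointwise structure has*
$$t=\Omega\left(\frac{sK}{w+\log M}\right).$$

*Proof.* A $(1\pm\varepsilon)$-estimate of one distance solves the first problem of Lemma 2.6 when $b$ is a small constant times $\min(n,\varepsilon^{-2})$. It solves the second when $m=\lceil4n^{1/p}\rceil$, since the $\ell_p$ distance is then at most $n^{1/p}$ or at least $4n^{1/p}$.

By the minimax principle, there is a distribution $\mu$ on pairs $(q,x)$, each either close or far, on which every protocol with error at most $1/3$ uses $\Omega(K)$ bits. Let $\mu_0$ be $\mu$ conditioned on the pair being close.

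Alice holds $q$ and Bob holds $x$. They publicly choose the random string of the structure and a uniform index $i$, and set $x_i=x$. Alice draws the other $s-1$ points independently from $\mu_0(\,\cdot\mid q)$. She simulates the query, asking Bob for the cells of point $i$. If more than $10t/s$ of these are needed, she answers "far". Otherwise she decides from the $i$-th estimate.

On far pairs this errs with probability at most $0.01$. Under $\mu_0$, the tuple $(q,x_1,\dots,x_s)$ is independent of $i$, so the expected number of probes to point $i$ is at most $t/s$. The error there is thus at most $0.11$. Hence $(10t/s)(w+\lceil\log_2M\rceil)+1=\Omega(K)$. $\square$

### 5.2 Raw Data with an Index

Call a structure *systematic* if it stores the points unchanged, together with an *index*. The index is a bit string of fixed length that may depend arbitrarily on all the points and on the randomness. Reading the index is free, and a probe reads one coordinate of one point. This is the model used for matrix-vector multiplication in [CKL18].

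**Theorem 5.3.** *There is a constant $c_1>0$ for which the following hold for systematic structures, even on data with coordinates in $\{-1,0,1\}$.*

1. *If $s\ge20$, $n\ge5$ and the index has at most $s/20$ bits, then $t=\Omega(sn)$.*
2. *Let the index have at most $rs$ bits, for an integer $r\ge1$, and put*
$$b=\big\lfloor c_1\min\{n/r,\ (r\varepsilon)^{-p^*}\}\big\rfloor.$$
*If $b\ge800$, then $t=\Omega(sb)$.*

We remove the index by guessing it, following the connection between help bits and direct products in [NRS99]. The direct product bound that we need is an instance of Drucker's martingale argument [Dru12], which we include for completeness.

**Lemma 5.4.** *Let $(\beta,u)$ be a random pair consisting of a bit and a vector, with finite support. Suppose that $T$ probes to $u$ cannot guess $\beta$ with probability above $0.6$. Given $N$ independent copies, an algorithm making at most $NT/10$ probes guesses at least $0.9N$ of the bits with probability at most $2^{-0.12N}$.*

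*Proof.* We may assume the algorithm is deterministic. The copies then remain independent given any history of probes.

Let $V_i$ be the best probability of guessing bit $i$, given the answers seen so far on copy $i$, using at most $T$ probes to that copy in total. Freeze $V_i$ once $T$ probes to the copy have been made. A probe changes at most one $V_i$ and does not increase it in expectation. So $\prod_i(1+V_i)$ is a supermartingale, with initial value at most $1.6^N$.

Let $G$ be the number of correct guesses. At most $N/10$ copies receive more than $T$ probes. Given the final history, the expectation of $2^G$ is therefore at most $2^{N/10}\prod_i(1+V_i)$. Hence $\mathbb{E}\,2^G\le2^{N/10}1.6^N\le2^{0.78N}$, and Markov's inequality completes the proof. $\square$

*Proof (of Theorem 5.3).* Each point consists of $Q$ blocks, padded with zeros. The $N=sQ$ blocks are independent copies of a vector $u$ with a hidden uniform bit $\beta$. We use $Q$ fixed queries, where query $a$ recovers the bit of block $a$ in every point.

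*Part 1.* Take $Q=1$, $\beta\in\{0,1\}$ and $u=\beta e_J$, with $J$ uniform in $\{1,\dots,n\}$. The query $q=0$ reveals $\beta$. Lemma 5.4 applies with $T=\lfloor n/5\rfloor$.

*Part 2, $p>2$.* Take $Q=20r$, $\beta\in\{\pm1\}$ and $u=\beta e_J\in\mathbb{R}^b$, with $J$ uniform. The blocks fit if $c_1\le1/20$. Let $q_a$ equal $\theta=b^{-1/p}$ on block $a$ and $0$ elsewhere. Then
$$d(q_a,x)^p=Q-1/b+(1-\beta\theta)^p.$$
The two possible values differ by at least $2\theta$. A correct answer gives this quantity with error $O(\varepsilon Q)$, which is less than $\theta$ for small $c_1$. So it reveals $\beta$.

With $T=\lfloor b/800\rfloor$ probes, the bit is guessed with probability at most $\frac12+\frac T{2b}<0.6$.

*Part 2, $p\le2$.* Take $Q=20r$ and $\beta\in\{\pm1\}$. Given $\beta$, let $u\in\{\pm1\}^b$ have independent coordinates of mean $4\beta/\sqrt b$. By Hoeffding's inequality, $\beta\sum_ju_j>\sqrt b$ except with probability $e^{-4.5}<0.012$.

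Let $q_a$ be the indicator vector of block $a$. Then
$$d(q_a,x)^p=(Q-1)b+2^{p-1}\Big(b-\sum_ju_j\Big).$$
A correct answer gives $\sum_ju_j$ with error $O(\varepsilon Qb)$, which is at most $\sqrt b$ for small $c_1$. We guess $\beta$ by the sign of this estimate.

The Kullback–Leibler divergence between the two laws of a coordinate is at most $48/b$. By Pinsker's inequality, $T=\lfloor b/800\rfloor$ probes guess $\beta$ with probability at most $\frac12+\frac12\sqrt{24T/b}<0.6$.

*Conclusion.* In each case $N\ge20$ and the index has at most $N/20$ bits. The expected fraction of wrong guesses is at most $0.022$. So at least $0.9N$ guesses are right with probability at least $0.78$.

Suppose that $t\le sT/10$. Run the $Q$ queries with a fixed string in place of the index, stopping each after $t$ probes. This uses at most $NT/10$ probes. By Lemma 5.4 and a union bound over the strings, the probability of $0.9N$ right guesses with the true index is at most $2^{N/20-0.12N}<0.4$. This is a contradiction, so $t>sT/10$. $\square$

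On data with coordinates in $\{-1,0,1\}$, each stored value $d(x,c)^p$ equals $a+2^pa'$ for integers $0\le a,a'\le n$. So for constant $\delta$, the structure of Theorem 4.1 is systematic with $r=O(\log^2s\log(sn))$.

Reading the query and writing the answer take $\Omega(n+s)$ time. Together with Theorem 5.3, this gives a lower bound of $n+s\min(n,\varepsilon^{-p^*})$, up to polylogarithmic factors, whenever $r$ is polylogarithmic. The better of Theorem 4.1 and a linear scan attains it.

## 6 Applications

Claim 4.4 accepts any estimator that satisfies (2). We now apply it with two other estimators, and then use the second one for pairwise distances.

### 6.1 Euclidean Distances in Linear Space

The query time of Theorem 4.1 contains more logarithmic factors than that of Theorem 1.1. For $p=2$, a larger index removes this loss from the cost per point.

**Corollary 6.1.** *Let $p=2$, and fix $\varepsilon$ in advance. The correctness guarantees of Theorem 4.1 for this $\varepsilon$ can be achieved with $O(sn)$ words, amortized insertion time $O(n\Lambda\log s/\varepsilon)$, and expected query time*
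$$O(n\log^2s+|I|\Lambda/\varepsilon^2).$$

*Proof.* If $n\le\Lambda/\varepsilon^2$, use a linear scan. Otherwise put $\eta=\varepsilon/125$. When a group is created, draw a fresh matrix $\Pi$ from Lemma 2.5 with $\delta'=\delta/s^3$. Store $\Pi x$ for each point $x$ of the group in place of its hub list, and discard $\Pi$. This takes $O(\Lambda/\varepsilon^2)=O(n)$ words and $O(n\Lambda/\varepsilon)$ time per point. With probability at least $1-\delta$, all squared distances within all groups are preserved up to a factor $1\pm\eta$.

For an anchor $y$, let $D_x$ be $E(y,x,\eta)$ with the term $\|v\|^2=d(x,y)^2$ replaced by $\|\Pi x-\Pi y\|_2^2$. By Claim 4.2, except with probability $\delta/s^3$ its error is at most
$$\eta\,d(x,y)^2+\eta\,(d(q,y)+d(x,y))^2\le5\eta\,(d(q,x)+d(q,y))^2.$$
This is (2). An anchor costs $O(n)$ time and an estimate costs $O(\Lambda/\varepsilon^2)$, so Claim 4.4 gives the result. $\square$

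The projection is never applied to a query, which is why it needs no uniform guarantee.

### 6.2 Quadratic Dependence on $1/\varepsilon$

For $p>2$, the exponent $p$ in Theorem 4.1 is the price of a small index.

**Corollary 6.2.** *Fix $1\le p<\infty$. With $O(n\Lambda^2)$ words per point, Theorem 4.1 holds with expected query time $\tilde O(n+|I|/\varepsilon^2)$.*

*Proof.* For each $x$ and each $c\in H(x)$, also store an alias table for the weights $|x_j-c_j|^p$. With $u=q-c$ and $v=x-c$, we can now sample $J$ proportionally to $|u_j|^p+|v_j|^p$ in constant time. (If $u=v=0$, the distance is $0$.) The variable
$$Y'=(\|u\|^p+\|v\|^p)\,\frac{|u_J-v_J|^p}{|u_J|^p+|v_J|^p}$$
has mean $d(q,x)^p$, and it lies in $[0,\,2^{p-1}(\|u\|+\|v\|)^p]$. By Hoeffding's inequality, the average of $O(\Lambda/\eta^2)$ copies has the accuracy stated in Claim 4.2. The rest of Section 4 is unchanged. $\square$

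### 6.3 All Pairwise Distances

**Corollary 6.3.** *Fix $1\le p<\infty$. Given $s$ points of $\ell_p^n$, we can compute $(1\pm\varepsilon)$-estimates of all pairwise distances in $\tilde O(sn+s^2/\varepsilon^2)$ time, with probability at least $1-\delta$.*

*Proof.* Compute one hub labeling by Lemma 3.2, together with the alias tables of Corollary 6.2. For each pair $x,y$, choose the common hub $c$ that minimizes $d(x,c)+d(y,c)$. Apply the estimator of Corollary 6.2 with $u=y-c$, $v=x-c$ and $\eta=\varepsilon/\sigma^p$. Its error is at most $\varepsilon\,d(x,y)^p$. The total failure probability is at most $\delta/s+s^2\cdot\delta/s^3\le\delta$. $\square$
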